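# Recursive extremum estimators at the boundary of the contraction condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patilea and Renault (1997) proposed a recursive estimator which performs one maximization each time an observation arrives. They proved its consistency under a contraction condition and left its limit distribution open. We find this distribution and show where it breaks down. We assume that the population update moves every point closer to the true value, and we write $D$ for its derivative there.

For smooth criteria and stationary ergodic data with asymptotically normal scores, the estimator has the same normal limit as the iterative estimator whenever $D$ has spectral radius below one. Our main results concern spectral radius one. They require i.i.d. data, further smoothness, and simple nonresonant eigenvalues on the unit circle whose sample moduli fluctuate nondegenerately. The parameter remains $\sqrt T$-estimable, but the error of the recursion is at least of order $T^{-1/4}$ with probability bounded away from zero. If the cubic terms of the update are stabilizing, the recursion is $\sqrt T$-accurate with a Gaussian orthant probability and has exact order $T^{-1/4}$ otherwise. Under a positive definiteness condition, its squared amplitudes converge in law to the solution of a Gaussian linear complementarity problem. An example shows that, without this condition, the limit can depend on the history of the sample.

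Keywords: recursive estimation, latent variables, contraction mappings, nonstandard asymptotics, linear complementarity

## 1 Introduction

Patilea and Renault (1997), PR hereafter, consider two ways of using a criterion $Q_T[\theta,\lambda(\theta)]$ which is easy to maximize once the nuisance function $\lambda$ is frozen. One may update the frozen value many times on a fixed sample. Or one may update it once per observation:

$$\hat\theta_{t+1}=\arg\max_\theta Q_t[\theta,\lambda(\hat\theta_t)].\tag{1.1}$$

Assuming that the population update is a contraction with constant $k<1$, PR prove that both estimators are consistent and that the first is asymptotically normal. For (1.1) they give no limit law. In their section 5 they conjecture the rate $T^{-1/2}$ and a more dispersed limit than that of the iterative estimator.

We first show that the conjectured rate is right and that no precision is lost. We then ask whether the condition $k<1$ can be relaxed. A model of section 5 gives an idea of the answer. There $\theta^0=0$ and, apart from a projection on $[-1,1]$, (1.1) reads

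$$\hat\theta_{t+1}=\bar\varepsilon_t+\bar G_t\hat\theta_t-\sin\hat\theta_t ,$$

where $\bar\varepsilon_t$ and $\bar G_t$ are means of independent standard normal variables. The population update $-\sin$ strictly reduces all distances. The likelihood is regular, and the variance formula of PR gives $1/4$. Nevertheless

$$\sqrt T\,\hat\theta_T^{\,2}\xrightarrow{d}6\max(Z,0),\qquad Z\sim N(0,1).$$

In half of the samples, sampling error makes the fixed point of the sample update unstable, and the recursion oscillates around it with amplitude of order $T^{-1/4}$. We show that this mechanism is general, and we describe it in any dimension.

Later work on these estimators either keeps a contraction condition or modifies the algorithm. See Pastorello, Patilea and Renault (2003), Dominitz and Sherman (2005), Fan, Pastorello and Renault (2015), and Chen, Kasahara and Shimotsu (2026). The closest results concern nested pseudo-likelihood iterations on a fixed sample. Kasahara and Shimotsu (2012) relate their convergence and divergence to a spectral radius below or above one. Aguirregabiria and Marcoux (2021) point out that the *sample* spectral radius decides convergence, and that retaining only convergent samples induces a selection effect. To our knowledge, neither the limit law of (1.1) nor its rate at the boundary has been obtained.

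Mixtures of the rates $T^{-1/2}$ and $T^{-1/4}$ are familiar when first order identification fails (Rotnitzky et al. (2000), Dovonon and Renault (2013)). Here first order identification holds, and the slow rate comes from the updating rule.

We borrow normal forms from bifurcation theory (Kuznetsov (2004)) and Lyapunov functions from population dynamics (Takeuchi and Adachi (1980), Hofbauer and Sigmund (1998)). That noise shortens the delay in a slowly crossed bifurcation is known from Berglund and Gentz (2002). In our problem the same observations generate both the noise and the bifurcation parameters, and several modes compete. Lemma A.3 deals with these two features.

Section 2 sets out the framework and section 3 treats the contracting case. Section 4 contains the lower bound and the limit laws at the boundary. Section 5 gives examples within the latent variable models of PR. Proofs are collected in the appendix.

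## 2 The general framework and the consistency problem

Let $\Theta\subset\mathbb R^p$ be compact, with the true value $\theta^0$ in its interior, and let

$$Q_t[\theta,\lambda(\eta)]=\frac1t\sum_{i=1}^tq(w_i,\theta,\eta).$$

Let $\Phi_t(\eta)$ be a measurable maximizer in $\theta\in\Theta$, and let $\Phi(\eta)$ be the maximizer of $E\,q(w,\theta,\eta)$. Thus (1.1) is $\hat\theta_{t+1}=\Phi_t(\hat\theta_t)$, started from any fixed point of $\Theta$.

**Assumption 2.1** *i) The sequence $(w_i)$ is stationary and ergodic. The map $\Phi$ is continuous, $\Phi(\theta^0)=\theta^0$, and $\sup_\eta|\Phi_t(\eta)-\Phi(\eta)|\to0$ almost surely.*

*ii) Near $(\theta^0,\theta^0)$, $q(w,\cdot,\cdot)$ is $C^2$ and its first and second derivatives have an integrable envelope. The matrix $\Sigma=-E\,\partial^2q/\partial\theta\partial\theta'$, evaluated at $(\theta^0,\theta^0)$, is positive definite.*

*iii) The score $s_T=\partial Q_T/\partial\theta$ at $(\theta^0,\theta^0)$ satisfies $\sqrt Ts_T\xrightarrow{d}N(0,B)$ and $\mathrm{Var}(\sqrt Ts_T)\to B$, with $B$ positive definite.*

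The next condition is weaker than the contraction condition, Assumption 3.2 of PR.

**Assumption 2.2** *For some metric $d$ inducing the usual topology on $\Theta$, $d(\Phi(\eta),\theta^0)<d(\eta,\theta^0)$ for every $\eta\ne\theta^0$.*

**Proposition 2.1** *Under Assumptions 2.1 i) and 2.2, $\hat\theta_t\to\theta^0$ almost surely.*

**Proof** See appendix.

The derivative of $\Phi$ at $\theta^0$ is $D=\Sigma^{-1}E\,\partial^2q/\partial\theta\partial\eta'$. We put $A=I_p-D$ and, when $A$ is invertible,

$$V=A^{-1}\Sigma^{-1}B\,\Sigma^{-1}A'^{-1}.$$

This is the asymptotic variance of the iterative estimator in Proposition 5.1 of PR.

## 3 The asymptotic distribution under contraction

**Proposition 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $D$ have spectral radius below one. Then*

$$\sqrt T(\hat\theta_{T+1}-\theta^0)=A^{-1}\Sigma^{-1}\sqrt T\,s_T+o_p(1)\xrightarrow{d}N(0,V).$$

**Proof** See appendix.

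Assumption 4.1 of PR implies the spectral condition. One maximization per observation is enough because the sample fixed point moves by $O_p(1/t)$ per step, while the recursion forgets its past geometrically.

## 4 The asymptotic distribution at the boundary

### 4.1 Assumptions and notation

**Assumption 4.1** *The $w_i$ are i.i.d. Near $(\theta^0,\theta^0)$, $q(w,\cdot,\cdot)$ is $C^8$ and its derivatives of orders one to eight are bounded by $b(w)$, where $E\,b^4<\infty$.*

**Assumption 4.2** *The matrix $D$ has spectral radius one, and its eigenvalues of modulus one are simple. Let $\mu_1,\dots,\mu_m$ be those among them with nonnegative imaginary part. If $\prod_j\mu_j^{n_j}=1$ for integers with $\sum_j|n_j|\le6$, then $n_j=0$ for each nonreal $\mu_j$ and $n_j$ is even for each real $\mu_j$.*

This nonresonance condition allows the eigenvalue $-1$ and excludes $+1$. Hence $A$ is invertible and, for large $T$, $\Phi_T$ has a unique fixed point $\tilde\theta_T$ near $\theta^0$. Let $\mu_{j,T}$ be the eigenvalue of $\Phi_T'(\tilde\theta_T)$ close to $\mu_j$, and put

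$$Z_{j,T}=\sqrt T\log|\mu_{j,T}|,\qquad Z_T=(Z_{1,T},\dots,Z_{m,T})'.$$

For large $T$, the sample fixed point is linearly stable exactly when $\max_jZ_{j,T}<0$. Lemma A.1 shows that

$$\big(\sqrt T(\tilde\theta_T-\theta^0),Z_T\big)\xrightarrow{d}(\xi,Z),$$

a centered Gaussian vector with $\mathrm{Var}\,\xi=V$. In particular, $\theta^0$ is $\sqrt T$-estimable.

**Assumption 4.3** *The variance matrix of $Z$ is nonsingular.*

Fix nonzero linear forms $\ell_j:\mathbb R^p\to\mathbb C$ with $\ell_j(Dy)=\mu_j\ell_j(y)$, real when $\mu_j=-1$. The following lemma is a version of the Poincaré–Dulac normal form.

**Lemma 4.1** *Let Assumptions 2.1, 4.1 and 4.2 hold. Let $\Psi$ be a $C^6$ map with $\Psi(0)=0$ whose Taylor polynomial of degree five is close to that of $y\mapsto\Phi(\theta^0+y)-\theta^0$. There are polynomials $z_1,\dots,z_m$ of degree at most five and $h_1,\dots,h_m$ of degree at most two, all vanishing at zero, such that*

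$$z_j(\Psi(y))=\mu_j(\Psi)\,z_j(y)\big[1-h_j(|z_1(y)|^2,\dots,|z_m(y)|^2)\big]+O(|y|^6).$$

*Here $\mu_j(\Psi)$ is the eigenvalue of $\Psi'(0)$ close to $\mu_j$. All coefficients are smooth functions of the Taylor polynomial, and the remainder is uniform over maps bounded in $C^6$. For the population map, the linear part of $z_j$ is $\ell_j$.*

**Proof** See appendix.

Using the polynomials of the population map, define the real $m\times m$ matrix

$$\Lambda_{jl}=\mathrm{Re}\,\partial_lh_j(0).$$

It measures how an oscillation of mode $l$ damps mode $j$. When $p=1$ and $\ell_1(y)=y$, composing the map with itself gives $\Lambda=\Phi'''(\theta^0)/6+\Phi''(\theta^0)^2/4$.

### 4.2 The lower bound and the limit laws

Throughout this subsection, Assumptions 2.1, 2.2 and 4.1 to 4.3 are in force. We state the results for $\hat\theta_T$. They also hold for $\hat\theta_{T+1}$, because $\tilde\theta_{T+1}-\tilde\theta_T=O_p(1/T)$ and $Z_{T+1}-Z_T=o_p(1)$.

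The lower bound needs no condition on $\Lambda$.

**Proposition 4.2** *We have*

$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ P\Big(\min_jZ_{j,T}>0,\ \ |\hat\theta_T-\theta^0|\le\delta T^{-1/4}\Big)=0 .$$

*Since $P(\min_jZ_j>0)>0$, the error $\hat\theta_T-\theta^0$ is not $o_p(T^{-1/4})$.*

**Proof** See appendix.

When the cubic terms are stabilizing, this rate is exact, and we can identify the samples in which it occurs.

**Proposition 4.3** *Suppose that $r'\Lambda r>0$ for every nonzero $r\ge0$. Then:*

*i) $\hat\theta_T-\theta^0=O_p(T^{-1/4})$;*

*ii) $(\hat\theta_T-\tilde\theta_T)\,\mathbb 1(\max_jZ_{j,T}<0)=O_p(T^{-3/4})$;*

*iii) the display of Proposition 4.2 holds with $\max_j$ in place of $\min_j$.*

*Consequently, for every bounded Borel set $E$ whose boundary has Lebesgue measure zero,*

$$P\big(\sqrt T(\hat\theta_T-\theta^0)\in E\big)\longrightarrow P(\xi\in E,\ Z_1<0,\dots,Z_m<0).$$

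**Proof** See appendix.

The limit at the usual scale is therefore defective. Its total mass is a Gaussian orthant probability, at most $1/2$. The next result describes the remaining mass.

Suppose that $\Lambda+\Lambda'$ is positive definite. For each $x\in\mathbb R^m$, the linear complementarity problem

$$r\ge0,\qquad\Lambda r-x\ge0,\qquad r'(\Lambda r-x)=0\tag{4.1}$$

then has a unique solution $r^*(x)$, which is continuous in $x$ (Cottle, Pang and Stone (1992)).

**Proposition 4.4** *If $\Lambda+\Lambda'$ is positive definite, then*

$$\sqrt T\,\big(|\ell_j(\hat\theta_T-\theta^0)|^2\big)_{j\le m}=r^*(Z_T)+o_p(1)\xrightarrow{d}r^*(Z).$$

**Proof** See appendix.

The simplest case is $m=1$ with $\Lambda>0$, that is, a single eigenvalue $-1$ or a single complex pair. Whatever the dimension, the recursion is then equivalent to $\tilde\theta_T$ with asymptotic probability exactly $1/2$, and

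$$\sqrt T\,|\ell_1(\hat\theta_T-\theta^0)|^2\xrightarrow{d}\max(Z_1,0)/\Lambda .$$

These bounds concern the rule (1.1). They can be avoided by relaxation, a device used by Kasahara and Shimotsu (2012). Suppose that $\Theta$ is convex and $d$ comes from a norm, and take $\hat\theta_{t+1}=\frac12(\hat\theta_t+\Phi_t(\hat\theta_t))$. The matrix $(I_p+D)/2$ has spectral radius below one. The proofs of Propositions 2.1 and 3.1 apply with this matrix in place of $D$ and $\Sigma^{-1}/2$ in place of $\Sigma^{-1}$, and they give the limit $N(0,V)$.

## 5 Example: a class of latent variable models

Let the latent variables be i.i.d. pairs $(Y_t^*,G_t)$. Here $Y_t^*\sim N(\theta,I_p)$, and $G_t$ is an independent $p\times p$ matrix of independent standard normal entries. Given a smooth odd map $f$, we observe $G_t$ and

$$Y_t=Y_t^*-f(\theta)-G_t\theta .$$

This link is one-to-one, as required in section 7 of PR. The latent log-likelihood, evaluated at the states implied by a guess $\eta$, gives

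$$q=-\tfrac12|Y_t+f(\eta)+G_t\eta-\theta|^2.$$

Let $\theta^0=0$ and let $\Theta$ be a ball centered at zero. Then $\Phi_t(\eta)$ is the projection on $\Theta$ of $\bar Y_t+f(\eta)+\bar G_t\eta$. Assumptions 2.1 and 4.1 hold and $D=f'(0)$. Since $f''(0)=0$, under Assumption 4.2 we have

$$\Phi_t'(\tilde\theta_t)=D+\bar G_t+O_p(1/t).$$

**Example 1** (*Contraction constants close to one*)

Take $p=1$, $\Theta=[-1,1]$ and $f=-\sin$. The observable Fisher information is $E(2-G_t)^2=5$. We have $V=1/4$, $\Lambda=1/6$ and $Z_T=-\sqrt T\bar G_T+o_p(1)$. Proposition 4.4 gives the limit announced in the introduction.

Now fix $h>0$ and, in the experiment with $T$ observations, give $G_t$ the known mean $h/\sqrt T$. For large $T$ the population update is a contraction with constant $k=1-h/\sqrt T$. Thus Assumptions 3.2 and 4.1 of PR hold at $\theta^0$, and $V\to1/4$.

These laws are contiguous to the previous ones, so the relation $\sqrt T\hat\theta_T^2=6\max(-\sqrt T\bar G_T,0)+o_p(1)$ persists. Hence

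$$\sqrt T\hat\theta_T^{\,2}\xrightarrow{d}6\max(Z-h,0),\qquad Z\sim N(0,1).$$

However large $h$ is, Proposition 3.1 cannot hold uniformly over $k\le1-h/\sqrt T$. ◇

**Example 2** (*Many modes*)

Identify $\mathbb R^p$ with $\mathbb C^m$, $p=2m$, and let $\Theta$ have radius $0.4$. Let $\mu_j=e^{i\alpha_j}$, where $\alpha_j\in(0,\pi)$ and $\alpha_1,\dots,\alpha_m,\pi$ are rationally independent. Take

$$f_j(\eta)=\mu_j\eta_j(1-|\eta_j|^2).$$

With $\ell_j(y)=y_j$, this map is in normal form and $\Lambda=I_m$.

Let $(\bar G_{ab})$ be the $j$th diagonal $2\times2$ block of $\bar G_T$. To first order, $\mu_{j,T}-\mu_j$ equals $\frac12[\bar G_{11}+\bar G_{22}+i(\bar G_{21}-\bar G_{12})]$. Therefore $Z\sim N(0,I_m/2)$. By Proposition 4.3, the recursion is $\sqrt T$-accurate with asymptotic probability only $2^{-p/2}$. ◇

**Example 3** (*A limit which remembers the past*)

In Example 2 take $m=2$, and replace $f$ by

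$$f_1(\eta)=\mu_1\eta_1(1-|\eta_1|^2-2|\eta_2|^2),\qquad f_2(\eta)=\mu_2\eta_2(1-2|\eta_1|^2-|\eta_2|^2).$$

We still have $|f(\eta)|<|\eta|$ on $\Theta\setminus\{0\}$. Now $\Lambda=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, which satisfies the condition of Proposition 4.3 but is not positive definite.

The process $Z_{\lfloor uT\rfloor}$, $0<u\le1$, converges in law to $Z(u)=W(u)/\sqrt{2u}$, where $W$ is a standard planar Brownian motion. Write $Z=Z(1)$ and $\mathcal C=\{x:x_1<2x_2,\ x_2<2x_1\}$. ◇

**Proposition 5.1** *In Example 3, $\sqrt T(|\hat\theta_{T,1}|^2,|\hat\theta_{T,2}|^2)$ converges in law, jointly with the process above. The limit is:*

- *$(0,0)$ if $Z_1<0$ and $Z_2<0$;*
- *$(Z_1,0)$ if $Z_1>\max(0,2Z_2)$, and $(0,Z_2)$ if $Z_2>\max(0,2Z_1)$;*
- *for $Z\in\mathcal C$, $(Z_1,0)$ if the path $Z(\cdot)$ last entered $\mathcal C$ through the ray $x_1=2x_2$, and $(0,Z_2)$ otherwise.*

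*Given $Z\in\mathcal C$ with polar angle $\alpha$, the outcome $(Z_1,0)$ has probability*

$$\frac{\arctan2-\alpha}{\arctan2-\arctan(1/2)}.$$

**Proof** See appendix.

Thus the condition of Proposition 4.4 cannot be weakened to that of Proposition 4.3. The leading term of the error need not be a function of $Z_T$.

The boundary results above do not cover dependent data, resonant eigenvalues, or the eigenvalue $+1$.

## Appendix

The letters $c$ and $C$ denote positive constants which may change from line to line.

**Proof of Proposition 2.1** Fix a small $\delta>0$. By compactness, $d(\eta,\theta^0)-d(\Phi(\eta),\theta^0)\ge\kappa>0$ whenever $d(\eta,\theta^0)\ge\delta$. Almost surely, $\sup_\eta d(\Phi_t(\eta),\Phi(\eta))\le\min(\kappa/2,\delta)$ for large $t$.

From then on, $d(\hat\theta_t,\theta^0)$ falls by at least $\kappa/2$ when it is at least $\delta$. When it is below $\delta$, its next value is below $2\delta$. Hence it eventually stays below $2\delta$. ■

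**Proof of Proposition 3.1** Put $e_t=\hat\theta_t-\theta^0$. Almost surely, $\hat\theta_{t+1}$ is interior for large $t$. Expanding its first order condition around $(\theta^0,\theta^0)$ gives

$$e_{t+1}=D_te_t+\Sigma_t^{-1}s_t .$$

Here $D_t\to D$ and $\Sigma_t\to\Sigma$ almost surely, by Proposition 2.1 and the uniform ergodic theorem.

Choose a norm in which $\|D\|<\kappa<1$. With probability tending to one, $\|e_{t+1}\|\le\kappa\|e_t\|+C|s_t|$ for all $t\ge T/2$. On this event,

$$\|e_{T+1}\|\le C\kappa^{T/2}+C\sum_{0\le i\le T/2}\kappa^i|s_{T-i}|.$$

Since $Es_t=0$ and $\mathrm{Var}\,s_t=O(1/t)$, the sum has expectation $O(T^{-1/2})$. Thus $\sqrt Te_T$ is tight.

For fixed $i$, stationarity gives $s_{T-i}-s_T=O_p(1/T)$. Iterating $n$ times, with $n$ fixed,

$$\sqrt Te_{T+1}=\sum_{i<n}D^i\,\Sigma^{-1}\sqrt Ts_T+D^n\sqrt Te_{T+1-n}+o_p(1).$$

Let $T\to\infty$ and then $n\to\infty$. ■

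**Proof of Lemma 4.1** Take as linear coordinates the left eigenvectors $\ell_j(\Psi)$ of $\Psi'(0)$, their conjugates, and a basis of the left invariant space of the remaining eigenvalues. These can be chosen smoothly in $\Psi'(0)$.

For $2\le n\le5$, consider the operator

$$P\mapsto P\circ\Psi'(0)-\mu_j(\Psi)P$$

on homogeneous polynomials of degree $n$. It preserves the span $\mathcal R$ of the monomials $\ell_j\prod_l|\ell_l|^{2n_l}$, and the span $\mathcal N$ of all the other monomials.

For the population map, each of its eigenvalues on $\mathcal N$ is a product of $n$ eigenvalues of $D$ minus $\mu_j$. This difference is nonzero: either one factor has modulus below one, or Assumption 4.2 applies. The operator is therefore invertible on $\mathcal N$ for all nearby maps, with smooth inverse.

Start from $z_j=\ell_j(\Psi)$ and $h_j=0$, and remove the defect in the required identity successively in degrees $2,\dots,5$. Its component in $\mathcal N$ is removed by adding an element of $\mathcal N$ to $z_j$. Its component in $\mathcal R$ is removed by adding terms to $h_j$. Neither change affects lower degrees. For a real $\mu_j$, uniqueness of the corrections keeps $z_j$ and $h_j$ real. Taylor's formula gives the remainder. ■

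From now on the assumptions of subsection 4.2 hold. We write $\epsilon=T^{-1/2}$ and $\mathcal F_t=\sigma(w_1,\dots,w_t)$. We fix $u\in(0,1)$, and **all $O_p$ and $o_p$ terms are uniform in $uT\le t\le T$**. Quantities defined only for large $t$ are given arbitrary $\mathcal F_t$-measurable values otherwise.

Almost surely, for large $t$ and $\eta$ near $\theta^0$, $\Phi_t(\eta)$ is the implicit function defined by the first order condition. Its derivatives up to order six are then bounded by a constant.

Let $J_t(\theta)$ be the vector of partial derivatives of $Q_t$ in $(\theta,\eta)$, of orders one to six, evaluated at $(\theta,\theta)$. Write $J_t(\theta)=t^{-1}\sum_{i\le t}\mathbf q(w_i,\theta)$ and $J=EJ_t$. Put

$$\omega_t=(\tilde\theta_t,J_t(\tilde\theta_t)),\qquad\omega^0=(\theta^0,J(\theta^0)).$$

**Lemma A.1** *There are i.i.d. centered vectors $\varphi_i=\varphi(w_i)$, with finite fourth moments, such that*

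$$\omega_t-\omega^0=\frac1t\sum_{i\le t}\varphi_i+O_p(1/T),\qquad\omega_{t+1}-\omega_t=\frac{\varphi_{t+1}}t+o_p(T^{-5/4}).$$

*The first block of $\varphi_i$ is $\psi_i=A^{-1}\Sigma^{-1}\partial_\theta q(w_i,\theta^0,\theta^0)$, and it has variance $V$.*

**Proof** By Kolmogorov's inequality, $J_t$ and its first derivative at $\theta^0$ are within $O_p(\epsilon)$ of their expectations. Its second derivative is $O_p(1)$ near $\theta^0$.

The point $\tilde\theta_t$ is the local zero of the block $M_t$ of $J_t$ that corresponds to $\partial/\partial\theta$. The population Jacobian of this block is $-\Sigma A$, which is invertible. The first expansion follows by Taylor's formula.

Next, $\max_{t\le T+1}b(w_t)=o_p(T^{1/4})$, because $Eb^4<\infty$. Therefore

$$J_{t+1}(\tilde\theta_t)-J_t(\tilde\theta_t)=\frac{\mathbf q(w_{t+1},\tilde\theta_t)-J_t(\tilde\theta_t)}{t+1}=\frac{\mathbf q(w_{t+1},\theta^0)-J(\theta^0)}t+o_p(T^{-5/4}),$$

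and this quantity is $o_p(T^{-3/4})$. Between $\tilde\theta_t$ and $\tilde\theta_{t+1}$, the derivative of $J_{t+1}$ is $J'(\theta^0)+O_p(\epsilon)$. Solving $M_{t+1}(\tilde\theta_{t+1})=0$ and substituting the solution in $J_{t+1}$ gives the second expansion. ■

By implicit differentiation, the Taylor polynomial of degree five of

$$\Psi_t(y)=\Phi_t(\tilde\theta_t+y)-\tilde\theta_t$$

is a smooth function of $\omega_t$. So is $\mu_{j,t}$. The Gaussian limits used in sections 4 and 5 follow from Lemma A.1 and Donsker's theorem.

Put $y_t=\hat\theta_t-\tilde\theta_t$. Let $z_{j,t}$ be the value at $y_t$ of the polynomial that Lemma 4.1 attaches to $\Psi_t$. Define

$$r_{j,t}=\sqrt t\,|z_{j,t}|^2,\qquad R_t=\sum_jr_{j,t},\qquad g_t=Z_t-\Lambda r_t .$$

**Lemma A.2** *We have*

$$z_{j,t}=\ell_j(y_t)+o_p(1)|y_t|,\qquad|y_t|\le C|z_t|+o_p(T^{-3/4}),\tag{A.1}$$

$$z_{j,t+1}=\nu_{j,t}z_{j,t}+t^{-1}H_{j,t}\varphi_{t+1}+O(|z_t|^6)+o_p(T^{-5/4}),\tag{A.2}$$

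$$r_{j,t+1}-r_{j,t}=2t^{-1/2}\big[r_{j,t}\,g_{j,t}+o_p(1)(1+R_t^2)\big].\tag{A.3}$$

*Here $\nu_{j,t}=\mu_{j,t}[1-h_{j,t}(t^{-1/2}r_t)]$ and $H_{j,t}$ are $\mathcal F_t$-measurable. Moreover $H_{j,t}=H_j+o_p(1)$, where $H_j\varphi_i=-\ell_j(\psi_i)$. Under the condition of Proposition 4.3, $R_t=O_p(1)$.*

**Proof** By Proposition 2.1, $y_t\to0$ almost surely. This gives the first part of (A.1). It also gives

$$y_{t+1}=\Psi_t(y_t)+\tilde\theta_t-\tilde\theta_{t+1}=Dy_t+o_p(1)|y_t|+o_p(T^{-3/4}).$$

Split $y=y^c+y^s$ according to the eigenvalues of $D$ on and inside the unit circle. Choose norms in which $D$ is an isometry on the first space and a strict contraction on the second. For some $\kappa<1$, with probability tending to one,

$$\|y^s_{t+1}\|-\|y^c_{t+1}\|\le\kappa\big(\|y_t^s\|-\|y_t^c\|\big)+o_p(T^{-3/4}).$$

Iterating from date $uT/2$ gives $\|y_t^s\|\le\|y_t^c\|+o_p(T^{-3/4})$. The second part of (A.1) follows.

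Write $z_{j,t}=\mathcal Z_j(\hat\theta_t,\omega_t)$, with $\mathcal Z_j$ smooth. Lemma 4.1 gives

$$\mathcal Z_j(\hat\theta_{t+1},\omega_t)=\nu_{j,t}z_{j,t}+O(|y_t|^6).$$

Now expand in the second argument and use Lemma A.1. We obtain (A.2) with $H_{j,t}=\partial_\omega\mathcal Z_j(\hat\theta_{t+1},\omega_t)$. This is $\mathcal F_t$-measurable because $\hat\theta_{t+1}$ is. The polynomials vanish at zero, so only the shift of the fixed point contributes to the derivative at $(\theta^0,\omega^0)$. This identifies $H_j$.

To obtain (A.3), take squared moduli in (A.2). Use $t^{-1}H_{j,t}\varphi_{t+1}=o_p(T^{-3/4})$, $|z_t|=o_p(1)$, and

$$|\nu_{j,t}|^2=1+2t^{-1/2}\big[g_{j,t}+o_p(1)(1+R_t)\big].\tag{A.4}$$

Under the condition of Proposition 4.3, $r_t'\Lambda r_t\ge cR_t^2$. Summing (A.3) over $j$ then gives, with probability tending to one,

$$R_{t+1}-R_t\le t^{-1/2}\big[K_T-cR_t^2\big],\qquad K_T=O_p(1).$$

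As long as $cR_t^2\ge2K_T$, the quantity $1/R_t$ increases by at least $c\epsilon/2$ per step. Otherwise $R_t$ increases by at most $K_Tt^{-1/2}$. Starting from date $uT/2$, we obtain $R_t=O_p(1)$. ■

Equation (A.3) is a perturbed Euler scheme for the Lotka–Volterra system

$$\dot r_j=2r_j(Z-\Lambda r)_j.\tag{A.5}$$

This does not determine the limit, because (A.5) has invariant faces on which an unstable mode stays at zero. The next lemma shows that new observations prevent the recursion from remaining there.

Let $n=\lfloor\sqrt T\log^2T\rfloor$. We call $[T-n,T]$ *the window* and write $\langle\cdot\rangle$ for the average over $T-n\le t<T$. By Lemma A.1 and Kolmogorov's inequality, $\omega_t-\omega_T=o_p(\epsilon)$ and $Z_t-Z_T=o_p(1)$ uniformly on the window.

**Lemma A.3** *For every $j$, $K$ and $\delta>0$,*

$$P\big(R_t\le K\text{ on the window},\ \langle g_j\rangle>\delta\big)\longrightarrow0 .$$

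**Proof** We drop the index $j$. By tightness, and by enlarging $K$, it suffices to work on the event $E_T$ where $R_t\le K$ and $|\omega_t-\omega^0|\le K\epsilon$ throughout the window. On this event, $|\nu_t/\mu-1|\le C\epsilon$ and the remainder in (A.2) is $o_p(T^{-5/4})$.

Fix $L\ge1$ and cut the window into blocks of length $N=\lceil L\sqrt T\rceil$. Below, $c$ and $C$ may depend on $K$ but not on $L$. Put $x_t=T^{3/4}z_t$ and $v_t=\log\max(1,|x_t|)$.

*Step 1: the growth lost in a block.* For a block starting at $s$, let $\Pi_i=\nu_s\cdots\nu_{s+i-1}$. On $E_T$, (A.2) gives

$$x_{s+N}=\Pi_N(x_s+X),\qquad X=T^{3/4}\sum_{i=1}^N\frac{\Pi_i^{-1}H_{s+i-1}\varphi_{s+i}}{s+i-1}+o_p(1),$$

uniformly over blocks. Define

$$\Delta=\big(\log|\Pi_N|+v_s-v_{s+N}\big)^+.$$

For $0<\beta<1$,

$$|x_s+X|\ge\beta\max(1,|x_s|)\quad\Longrightarrow\quad\Delta\le\log(1/\beta).\tag{A.6}$$

Considering separately the case $|x_s|\ge\max(1,2|X|)$ and its complement, we also get $\Delta\le CL+\log(2+2|X|)$.

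The sum defining $X$ is a martingale transform. Truncate its predictable coefficients $\Pi_i^{-1}H_{s+i-1}$ at $Ce^{CL}$. Let $E_T'$ be the part of $E_T$ where no truncation occurs and the remainder of $X$ is at most one, in all blocks. Then $P(E_T\setminus E_T')\to0$ and $E[|X|^2\mathbb 1(E_T')]\le Ce^{CL}$. Hence

$$E\big[\Delta^2\,\mathbb 1(E_T')\big]\le CL^2.\tag{A.7}$$

*Step 2: the multipliers are known at the start of the block.* Solve (A.5) with $Z=Z_s$ from the initial value $r_s$, cutting off the vector field outside a large ball. By (A.3) and Gronwall's inequality, on $E_T$ this solution at time $i\epsilon$ is within $o_p(1)$ of $r_{s+i}$, uniformly in $i\le N$. Also $\mu_{s+i}-\mu_s=o_p(\epsilon)$.

In the formula for $\nu_{s+i}$, use this solution, the eigenvalue $\mu_s$ and the population polynomial $h$. The resulting products $\Pi_i^0$ are $\mathcal F_s$-measurable. They satisfy $\big|\log|\Pi_i^0|\big|\le Ci\epsilon$ whenever the two bounds defining $E_T$ hold at date $s$. On $E_T$, $\max_i|\Pi_i/\Pi_i^0-1|=o_p(1)$. Put

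$$X^0=-T^{-1/4}\sum_{i=1}^N(\Pi_i^0)^{-1}\ell(\psi_{s+i}).$$

The difference between the truncated martingale sum and $X^0$ has predictable quadratic variation $o_p(1)$ on $E_T$. By Lenglart's inequality, $X-X^0=o_p(1)$ on $E_T$, with probability bounds that do not depend on the block.

*Step 3: anticoncentration.* Given $\mathcal F_s$, $X^0$ is a sum of independent centered terms. Let $\sigma^2$ be its conditional second moment. Since $V$ is positive definite, the first $\sqrt T$ terms already give $\sigma^2\ge c$. The sum of the third absolute moments is $O(T^{-1/4})$ for fixed $L$.

Either the real or the imaginary part of $X^0$ has variance at least $\sigma^2/2$. The Berry–Esseen theorem therefore gives, uniformly in $a>0$,

$$P(|x_s+X^0|\le a\mid\mathcal F_s)\le Ca/\sigma+o(1).$$

Take $a=2\beta\max(1,|x_s|)$, with $\beta$ small. If $|x_s|\le\sigma/\sqrt\beta$, this bound is $C\sqrt\beta+o(1)$. If $|x_s|>\sigma/\sqrt\beta$, the event forces $|X^0|\ge|x_s|/2$, which has probability at most $4\beta$ by Chebyshev's inequality.

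With (A.6) and Step 2, we obtain $P(E_T',\Delta>\log(1/\beta))\le C\sqrt\beta+o(1)$. By (A.7) and the Cauchy–Schwarz inequality, uniformly over blocks,

$$E\big[\Delta\,\mathbb 1(E_T')\big]\le\log(1/\beta)+CL\beta^{1/4}+o(1).$$

*Step 4: summation.* On $E_T$ we have $0\le v_t\le C\log T$. Adding over blocks, and allowing for one incomplete block,

$$\sum_{T-n\le t<T}\log|\nu_t|\le C\log T+CL+\sum_{\text{blocks}}\Delta .$$

Divide by $n\epsilon\sim\log^2T$ and use (A.4). On $E_T'$, $\langle g\rangle$ is at most $o_p(1)$ plus a nonnegative variable whose expectation is at most

$$L^{-1}\log(1/\beta)+C\beta^{1/4}+o(1).$$

Choose $\beta$ small, then $L$ large, and apply Markov's inequality. ■

**Reduction to deterministic sequences.** It suffices to prove the remaining statements along a further subsequence of any given subsequence. By Skorokhod's representation, we may assume that the following hold almost surely:

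- $Z_t\to Z$ uniformly on the window, and no $Z_j$ is zero;
- the uniform $o_p(1)$ terms above tend to zero;
- $R_T$ and the maximum of $R_t$ on the window converge in $[0,\infty]$;
- if this maximum stays bounded, then

$$\limsup\,\langle g_j\rangle\le0\ \text{ for every }j,\qquad\langle r'g\rangle\to0.\tag{A.8}$$

The first part of (A.8) is Lemma A.3. The second follows by summing (A.3) over $j$ and over the window, since $n\epsilon\to\infty$. In the pathwise arguments below, constants may depend on the realization.

**Proof of Proposition 4.2** Let all $Z_j$ be positive. Choose $\delta>0$ such that, for large $T$, $g_{j,t}\ge c$ for all $j$ whenever $R_t\le\delta$. By (A.8), for large $T$, $R_t$ exceeds $\delta$ at some date of the window.

By (A.3), $R_{t+1}>R_t$ when $\delta/3\le R_t\le\delta$. When $R_t>\delta$, (A.3) and $t^{-1/2}R_t=|z_t|^2\to0$ give $R_{t+1}\ge(1-o(1))R_t$. Hence $R_T\ge\delta/3$.

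We conclude by (A.1) and $\tilde\theta_T-\theta^0=O_p(\epsilon)$. ■

**Proof of Proposition 4.3** *i)* This follows from (A.1) and $R_T=O_p(1)$.

*ii)* If all $Z_j$ are negative, (A.3) gives $R_{t+1}-R_t\le2\epsilon[-cR_t+o(1)]$. So $R_t\to0$ uniformly on the second half of the window.

Return to the original probability space and fix $a>0$. By (A.4), on $\{\max_jZ_{j,T}<-2a\}$ and outside an event of vanishing probability, $|\nu_{j,t}|\le1-a\epsilon$ on that half window. Starting from zero at the middle of the window, define

$$z^\circ_{t+1}=\nu_{j,t}\,\mathbb 1(|\nu_{j,t}|\le1-a\epsilon)\,z_t^\circ+t^{-1}H_{j,t}\,\mathbb 1(|H_{j,t}|\le|H_j|+1)\,\varphi_{t+1}.$$

Then $E|z^\circ_{t+1}|^2\le(1-a\epsilon)E|z_t^\circ|^2+CT^{-2}$, so $z_T^\circ=O_p(T^{-3/4})$. On the event considered, (A.2) gives

$$|z_{j,T}-z_T^\circ|\le Ce^{-an\epsilon/2}+\frac{o_p(T^{-5/4})}{a\epsilon}=o_p(T^{-3/4}).$$

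Use (A.1), and then let $a\downarrow0$.

*iii)* Suppose that some $Z_j$ is positive. Let $R^+$ and $R^-$ be the sums of the $r_j$ over the indices with $Z_j>0$ and $Z_j<0$, respectively. Put $c_0=\min_j|Z_j|$. Let $C_0$ bound all $|Z_j|$ and $|\Lambda_{jl}|$, and let $K$ bound $R_t$ on the window.

Since $r'\Lambda r\ge0$, we have $r'g\le C_0R^+-c_0R^-+o(1)$. So (A.8) gives

$$C_0\langle R\rangle\ge c_0-o(1),\qquad c_0\langle R^-\rangle\le C_0\langle R^+\rangle+o(1).$$

Hence $\liminf\langle R^+\rangle>0$.

Let $\gamma=C_0/c_0$ and $F=\gamma R-\log R^+$. As long as $R^+$ exceeds a fixed positive number, (A.3) gives

$$F_{t+1}-F_t\le2\epsilon\big[\gamma(C_0R^+-c_0R^-)-c_0+C_0R+o(1)\big]=2\epsilon\big[(\gamma+1)C_0R^+-c_0+o(1)\big].$$

Choose $\delta>0$ smaller than $\liminf\langle R^+\rangle$ and such that $(\gamma+1)C_0\delta<c_0/2$. Then $R^+\ge\delta$ at some date of the window.

Any later excursion below $\delta$ starts with $R^+\ge\delta/2$, hence with $F\le\gamma K-\log(\delta/2)$. By induction, $F$ decreases during the excursion and $R^+\ge(\delta/2)e^{-\gamma K}$ throughout. Therefore $\lim R_T>0$, and *iii)* follows from (A.1).

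The last display of the proposition follows from *ii)*, *iii)* and the joint limit of $\sqrt T(\tilde\theta_T-\theta^0)$ and $Z_T$. ■

**Proof of Proposition 4.4** Put $r^*=r^*(Z)$. By (4.1), for every $r\ge0$,

$$(r-r^*)'(Z-\Lambda r)=-(r-r^*)'\Lambda(r-r^*)+r'(Z-\Lambda r^*)\le-c|r-r^*|^2.\tag{A.9}$$

By Lemma A.2, $R_t$ is bounded on the window. Since $r^*\ge0$, (A.8) gives $\liminf\langle(r-r^*)'g\rangle\ge0$. Therefore $\langle|r-r^*|^2\rangle\to0$, and $r_t\to r^*$ along some dates of the window.

Consider Volterra's function

$$F(r)=\sum_j\big[r_j-r_j^*-r_j^*\log(r_j/r_j^*)\big],$$

where the logarithmic term is omitted if $r_j^*=0$. It is smooth near $r^*$ and has a strict minimum there, equal to zero, on the nonnegative orthant. Near $r^*$, (A.3) and (A.9) give

$$F(r_{t+1})-F(r_t)\le2\epsilon\big[-c|r_t-r^*|^2+o(1)\big].$$

The steps of $r_t$ tend to zero. For large $T$, $F(r_t)$ therefore cannot cross any fixed small positive level from below. Thus $r_T\to r^*$.

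We conclude by the continuity of $r^*(\cdot)$, (A.1) and $\tilde\theta_T-\theta^0=O_p(\epsilon)$. ■

**Proof of Proposition 5.1** We apply the deterministic reduction simultaneously to the windows ending at $\lfloor uT\rfloor$, for all rational $u\in(0,1]$. We include the locally uniform convergence of $Z_{\lfloor uT\rfloor}$ to $Z(u)$. The case $Z_1,Z_2<0$ is covered by Proposition 4.3. Let

$$\mathcal O=\{x:x_1>0,\ x_2<2x_1\}.$$

*Step 1: the first mode persists in $\mathcal O$.* Suppose that $Z(\cdot)$ stays in $\mathcal O$ on a compact interval. Take $\delta$ small. Let $\zeta$ be a Lipschitz function within $\delta/4$ of $Z_1(\cdot)$, and put $x_t=r_{1,t}-\zeta(t/T)$.

Consider the box $\{r_2\le\delta,\ |x|\le3\delta\}$. Inside it, $r_1\ge c$ and $g_2\le-c$. Also $|g_1+x|\le2\delta+\delta/4+o(1)$, so $g_1$ has the sign of $-x$ and is bounded away from zero when $|x|\ge5\delta/2$. The increments of $\zeta(t/T)$ are $o(\epsilon)$. By (A.3), for large $T$ the sequence cannot leave the box during the interval.

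*Step 2: the first mode is selected when $Z_1>\max(0,2Z_2)$.* On the window, $r_{2,t+1}-r_{2,t}\le2\epsilon[r_{2,t}(Z_2-r_{2,t})+o(1)]$. Hence $\limsup\langle r_2\rangle\le\max(Z_2,0)$. By (A.8),

$$\liminf\,\langle r_1\rangle\ge Z_1-2\max(Z_2,0)>0 .$$

Since $r_t$ is bounded, $r_{1,t}\ge c$ at some date at least $cn$ steps before the end of the window.

Every solution of (A.5) with $r_1>0$ converges to $(Z_1,0)$. Indeed, it is bounded, and the logarithmic derivative of $r_2/\sqrt{r_1}$ is $2Z_2-Z_1-3r_1\le2Z_2-Z_1<0$. So $r_2\to0$, and then $r_1\to Z_1$.

By compactness and Gronwall's inequality, $r_t$ enters the box of Step 1 within $O(\sqrt T)$ further steps, and it remains there. Since $\delta$ is arbitrary, $r_T\to(Z_1,0)$. The same argument applies at every rational $u$, and symmetrically to the second mode.

*Step 3: the case $Z\in\mathcal C$.* The process $s\mapsto Z(e^{-s})$ is an isotropic planar Ornstein–Uhlenbeck process. Started in $\mathcal C$, it almost surely reaches $\partial\mathcal C$ in finite time at a nonzero point, and immediately visits the other side of that ray.

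Suppose that this ray is $x_1=2x_2$. Then there is a rational $u$ such that $Z_1(u)>2Z_2(u)>0$ and $Z(\cdot)$ stays in $\mathcal O$ on $[u,1]$. Step 2 at $u$, followed by Step 1 on $[u,1]$, gives $r_T\to(Z_1,0)$. The other ray is symmetric. By (A.1), this proves the stated convergence.

Finally, the drift of the Ornstein–Uhlenbeck process is radial and the polar angle is harmonic. The angle is thus a bounded martingale until the process leaves $\mathcal C$. Optional stopping gives the stated probability. ■
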